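# The Value of Multiple Offer Sets in Joint Stocking and Product Offer Decisions Under Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the joint stocking and product offer model of Topaloglu (2013), a firm buys inventory once and divides a selling horizon among sets of offered products, facing Poisson arrivals and static substitution. The deterministic and normal approximations of this model always have an optimal solution with one offer set. We ask how much a limit on the number of offer sets can cost in the exact model when customers follow an arbitrary random utility model. With $n$ products and at most $k$ sets, we show that the worst-case ratio of unrestricted to restricted optimal profit is $(\log^* n)/k$ up to an additive absolute constant, where $\log^*$ is the iterated logarithm. Thus, no fixed number of sets guarantees a constant fraction of the optimal profit, whereas on the order of $\log^* n$ sets do, and these sets can be nested. For the larger class of substitutable choice models, the same law holds with the expected number of customers in place of $n$. Guaranteeing any fixed fraction above one half under random utility models takes linearly many sets. The instances with large ratios have very thin margins, which we show is unavoidable.

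**Keywords:** Assortment; static substitution; Poisson newsvendor; random utility; nested offer sets.

A retailer that commits to its inventory before a season does not have to display the same products throughout the season. Withholding a product for a while sends some of its customers to other products, and this extra demand may make those products worth stocking. However, each additional display has to be designed and managed. The retailer would therefore like to know how much profit it gives up by using only a few.

Topaloglu (2013) gives a model in which this question can be posed. The firm chooses a stocking quantity for each product and a duration for each offer set. Under the multinomial logit model, he shows that $n+1$ nested sets suffice for optimality. He also shows that one set suffices once Poisson demand is replaced by its mean or by a normal approximation. The reason is that the approximate profit of a product is convex in its mean demand, and this reason applies to every choice model. The exact Poisson profit is not convex. Consequently, the entire value of using multiple offer sets lies in what the approximations discard.

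We determine the worst case of this value over all random utility models. If the firm may use at most $k$ sets, then the largest possible ratio of unrestricted to restricted optimal profit is

$$\frac{\log^* n}{k}+O(1),$$

where the error is bounded in both directions by an absolute constant. Here $\log^* t$ is the number of times that $\log_2$ must be applied to $t$ to reach a value of at most one.

The iterated logarithm comes from two scales in the Poisson newsvendor problem. A product with relative margin $e^{-L}$ earns nothing until its mean demand reaches $L$. When $L$ is large, its profit then rises to nearly one unit margin within a few units of demand, and stays flat for about $\ln L$ units. Such a product can be withheld for only about $1/L$ of the horizon without harm. On the other hand, a stream of customers that would only carry it across the flat stretch delivers most of its benefit in about $1/\ln L$ of the horizon. One product can therefore make room for another, at little cost to itself, if the second has an exponentially larger value of $L$. We show that these relationships can be chained about $\log^* n$ times, and that no other mechanism adds more than a constant to the ratio.

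Our contributions are as follows. 1) Under random utility models, we prove matching upper and lower bounds for all $n$ and $k$. The upper bound uses only nested sets, while the lower bound holds against arbitrary sets and for finite mixtures of multinomial logit models. 2) Under substitutable choice models, we prove the same law in terms of the arrival rate. In particular, nested sets, which are optimal under the multinomial logit model, are within an absolute constant factor of optimal under every substitutable model. 3) We show that guaranteeing a fraction $\alpha>1/2$ of the optimal profit takes at least $(2\alpha-1)n$ sets, even if each customer considers at most two products. These results are structural. We do not optimize the constants, and we make no claims about the complexity of finding the best sets.

We discuss earlier work in Section 1 and state the main theorems in Section 2. Section 3 studies the profit of one product. Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bounds. Section 7 treats fractions above one half, and Section 8 discusses open questions.

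## 1 Literature Review

Under static substitution, customers choose from the offered set without seeing the inventory, and demand for a product that has run out is lost. The basic stocking model of this kind is due to van Ryzin and Mahajan (1999), who use one offer set and normally distributed demand. Gaur and Honhon (2006) study a locational counterpart. The closest work to ours is Topaloglu (2013), which introduces the durations as decision variables and suggests studying both the single set variant and richer choice models. It does not bound the gap between its model and the single set variant. The only general bounds of which we are aware are elementary. Under a substitutable choice model, offering the best product alone loses at most a factor of $n$. By Carathéodory's theorem, $n+1$ sets lose nothing.

Dividing the horizon among sets is equivalent here to randomizing the offered set. Randomization is known to be valuable for other reasons. Wang, Peura and Wiesemann (2024) study its value when the choice model is uncertain. El Housni, Feng and Topaloglu (2025) require the market shares of offered products to be within a factor $\alpha$ of each other under the multinomial logit model, and find a worst-case ratio of order $\min\{n,1/(1-\alpha)\}$. Our model has a known choice model and no side constraints.

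Another stream shows that simple offer policies perform well when the objective is revenue. Ma, Simchi-Levi and Zhao (2021) and Fadin and Topaloglu (2026) replace randomized policies by deterministic sequences of sets. Under substitutable choice and a capacity on total stock, Feldman, Huang and Zhang (2026) lose only a constant factor by fixing one set for each customer type and removing products as they run out. Arguments of this kind give up a fraction of sales. That is not affordable when the objective is revenue net of purchasing cost, and our lower bound shows that no constant guarantee exists for a fixed number of sets in our model.

We borrow a few standard devices. Inequality (10) is the exponential bound on a shortfall used, for example, by Nemirovski and Shapiro (2006). The last step of Proposition 7 is the usual random cut argument for directed graphs. Customers who rank a whole group of products ahead of a valuable one also appear in an example of Sun, Udwani and Shen (2024), which concerns fluid approximations.

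## 2 Problem Formulation

The products are indexed by $N=\{1,\ldots,n\}$. Product $i$ has unit revenue $p_i$ and unit cost $c_i$, with $0<c_i<p_i$. The horizon has length one, and arrivals form a Poisson process with rate $\lambda$. A customer who is offered $S\subseteq N$ chooses product $i$ with probability $P_i(S)$, which is zero for $i\notin S$. We write $d_i(S)=\lambda P_i(S)$.

A choice model is *substitutable* if $P_i(S)\ge P_i(S')$ whenever $i\in S\subseteq S'$. It is a *random utility model* if each customer draws an ordered list of acceptable products from a fixed distribution and chooses the first offered product on her list. She leaves if there is none. Random utility models are substitutable, and they include the multinomial logit model and its mixtures.

Let $x_i$ be the stock of product $i$ and $y(S)$ the time for which $S$ is offered. We call $y$ a *schedule*. Under static substitution, the problem of Topaloglu (2013) is

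$$\max\quad \sum_{i\in N}p_i\,\mathbb E\Big\{\min\Big\{\mathsf{Pois}\Big(\sum_{S\subseteq N}d_i(S)\,y(S)\Big),x_i\Big\}\Big\}-\sum_{i\in N}c_i\,x_i \tag{1}$$

$$\text{subject to}\quad \sum_{S\subseteq N}y(S)=1,\qquad y\ge0,\quad x\ge0, \tag{2}$$

where $\mathsf{Pois}(\mu)$ is a Poisson random variable with mean $\mu$.

Let $Z^*$ be the optimal value. Let $Z_k$ be the optimal value when at most $k$ sets have positive duration, and let $Z_k^{\rm nest}$ be the optimal value when these sets must also be nested. Then $Z_1\le Z_k^{\rm nest}\le Z_k\le Z^*$. Our main result is the following.

**Theorem 1** *Let $n,k\ge1$. Every instance with $n$ products and a random utility model satisfies*

$$Z^*\le\Big(\frac{\log^* n}{k}+327\Big)Z_k^{\rm nest}.$$

*Conversely, some instance with $n$ products and a random utility model satisfies $Z_k>0$ and*

$$Z^*\ge\frac{\log^* n-7}{k}\,Z_k.$$

Section 6 shows that this upper bound fails under substitutability alone. For that larger class, the arrival rate takes the place of the number of products.

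**Theorem 2** *Let $\lambda>0$ and $k\ge1$. Every instance with arrival rate $\lambda$ and a substitutable choice model satisfies*

$$Z^*\le\Big(\frac{\log^*\lambda}{k}+314\Big)Z_k^{\rm nest}.$$

*Conversely, some instance with arrival rate $\lambda$ and a random utility model satisfies $Z_k>0$ and $Z^*\ge\frac{\log^*\lambda-7}{k}Z_k$.*

Letting $k$ grow in Theorem 2 shows that the best nested schedule earns at least $Z^*/314$ under every substitutable model.

## 3 Single Product Profit

We first eliminate the stocking quantities. Write $[a]^+=\max\{a,0\}$ and $[a]^-=\max\{-a,0\}$. For $L>0$, define

$$g(\mu)=\max_{x\ge0}\Big\{x-e^{L}\,\mathbb E\{[x-\mathsf{Pois}(\mu)]^+\}\Big\},\qquad H=2\ln(3+2L). \tag{3}$$

Let $g_i$ and $H_i$ correspond to $L_i=\ln\big(p_i/(p_i-c_i)\big)$, so that $e^{-L_i}$ is the relative margin of product $i$. If product $i$ has mean demand $\mu$ and is stocked optimally, then it earns $(p_i-c_i)\,g_i(\mu)\ge0$. The next lemma, proved in Appendix A.1, contains everything we need about the Poisson distribution.

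**Lemma 3** *The function $g$ has the following properties.*

*(a) It is nondecreasing and 1-Lipschitz, and it vanishes on $[0,L]$. For $z\ge0$, we have $g(L+z)\ge1-e^{-z}$, with equality when $z\le\ln(1+L)$.*

*(b) For all $\mu\ge0$, we have $g(\mu)\ge[\mu-L]^+/H$.*

*(c) If $D$ is a nonnegative random variable with mean $\mu$ and $g(\mu)\ge1$, then $\mathbb E\{g(D)\}\ge g(\mu)/6$.*

Through the end of Section 5, fix an optimal schedule $y^*$, and let $\mathsf S$ be a random set that equals $S$ with probability $y^*(S)$. Define

$$D_i=d_i(\mathsf S),\qquad \mu_i=\mathbb E\{D_i\},\qquad s_i=g_i(\mu_i),\qquad \eta_i=\mathbb P\{i\notin\mathsf S\}.$$

For $A\subseteq N$, let $\pi(A)=\sum_{i\in A}(p_i-c_i)s_i$, so that $\pi(N)=Z^*$. Drawing $\mathsf S$ once and offering it for the whole horizon gives

$$Z_1\ge\sum_{i\in N}(p_i-c_i)\,\mathbb E\{g_i(D_i)\}. \tag{4}$$

Parts (a) and (b) of Lemma 3 give $\mathbb E\{g_i(D_i)\}\ge[\mu_i-L_i]^+/H_i\ge s_i/H_i$. Hence $Z^*\le(\max_iH_i)\,Z_1$ under any choice model, so a large ratio requires thin margins. For example, if every relative margin is at least 1%, then $Z^*\le5.01\,Z_1$.

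We call product $i$ *fragile* if $\mathbb E\{g_i(D_i)\}<s_i/300$. By (4),

$$\pi(\{i: i\text{ is not fragile}\})\le300\,Z_1. \tag{5}$$

The next lemma shows that a fragile product has a thin margin and is almost always offered.

**Lemma 4** *Under a substitutable choice model, every fragile product $i$ satisfies*

$$0<s_i<1,\qquad 2^{192}<L_i<\mu_i,\qquad H_i\le3\ln L_i,\qquad \eta_i\le\eta_iH_i\le L_i^{-1/2},\qquad g_i(d_i(\{i\}))\ge\tfrac12.$$

**Proof.** Fragility implies $s_i>0$, so $\mu_i>L_i$. Lemma 3(c) gives $s_i<1$. Since $D_i=0$ when $i\notin\mathsf S$,

$$\mathbb E\{[D_i-L_i]^+\}=\mu_i-L_i+\mathbb E\{[L_i-D_i]^+\}\ge s_i+\eta_iL_i.$$

Lemma 3(b) now gives $s_i+\eta_iL_i<H_is_i/300$. Thus $H_i>300$ and $\eta_i<H_i/L_i$. The first inequality gives $L_i>2^{192}$. In this range, $H_i\le3\ln L_i$ and $H_i^2\le L_i^{1/2}$, so $\eta_iH_i\le L_i^{-1/2}$.

Finally, suppose that $g_i(d_i(\{i\}))<1/2$. Since $D_i\le d_i(\{i\})$, Lemma 3(a) implies that $[D_i-L_i]^+<1$ always. Using $1-e^{-z}\ge z/2$ on $[0,1]$, we get $\mathbb E\{g_i(D_i)\}\ge\mathbb E\{[D_i-L_i]^+\}/2\ge s_i/2$, which contradicts fragility. □

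## 4 Nested Approximation

To recover the profit of fragile products, we intersect independent copies of $\mathsf S$. The intersection of $m$ copies contains product $i$ with probability at least $1-m\eta_i$. When it does, substitutability gives the product at least the largest of its $m$ sampled demand rates. Using $k$ different values of $m$ produces $k$ nested sets.

**Proposition 5** *Suppose that the choice model is substitutable. For $\Lambda>0$, let $C$ be the set of fragile products with $L_i\le\Lambda$. Then*

$$\pi(C)\le\Big(\frac{\log^*\Lambda}{k}+14\Big)Z_k^{\rm nest}.$$

We describe the schedule before giving the proof. Let $\kappa_0=0$, $\kappa_1=2^{16}$ and $\kappa_{t+1}=2^{\kappa_t}$ for $t\ge1$. Set

$$\Delta=\lfloor(\log^*\Lambda)/k\rfloor+6,\qquad T=k\Delta.$$

Since $T>\log^*\Lambda$, we have $\Lambda\le\kappa_T$.

The *class* of $i\in C$ is the largest $t\in\{1,\ldots,T\}$ with $\eta_i<\kappa_t^{-6}$. It exists because $\eta_i<2^{-96}$ by Lemma 4. Let $C_t$ be the set of products in class $t$. We have

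$$H_i\le25\,\kappa_t\qquad\text{for all }i\in C_t. \tag{6}$$

Indeed, if $t<T$, then $\eta_i\ge\kappa_{t+1}^{-6}$, and Lemma 4 gives $H_i\le6\ln(1/\eta_i)\le36\,\kappa_t\ln2$. If $t=T$, then $H_i\le3\ln\Lambda\le3\ln\kappa_T$.

Divide $\{1,\ldots,T\}$ into $k$ consecutive blocks of length $\Delta$, and draw $t_q$ uniformly from block $q$. Let $\mathsf S^1,\mathsf S^2,\ldots$ be copies of $\mathsf S$. All of these draws are independent. For $q=1,\ldots,k$, we offer the set

$$U_q=\bigcap_{l=1}^{\kappa_{t_q}^5}\mathsf S^l$$

for a duration $\tau_q$. We take $\tau_q=\frac12\kappa_{t_{q-1}+1}^{-6}$ for $q\ge2$ and let $\tau_1$ be the remaining time. The sets are nested. From $\tau_2$ onward, each duration is at least twice the next, so

$$\tau_1\ge\tfrac12\qquad\text{and}\qquad\sum_{q>r}\tau_q\le\kappa_{t_r+1}^{-6}\quad\text{for all }r. \tag{7}$$

Let $\hat\mu_i=\sum_q\tau_q\,d_i(U_q)$ be the mean demand of product $i$ under this schedule. The next lemma shows that a product keeps almost all of its profit when its class is drawn, provided that two particular indices are not drawn.

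**Lemma 6** *Let $i\in C_t$, and let $r$ be the block that contains $t$. There is an index $j\in\{0,\ldots,t-1\}$, not depending on the draws, with the following property. For any fixed $t_1,\ldots,t_k$ such that $t_r=t$ and $t_q\notin\{j-1,j\}$ for all $q<r$,*

$$\mathbb E\{g_i(\hat\mu_i)\mid t_1,\ldots,t_k\}\ge\Big(1-\frac3{\kappa_{t_1}}\Big)s_i.$$

The proof is in Appendix A.2, and its idea is as follows. The sets after $U_r$ may omit product $i$, but together they last no longer than the time for which $y^*$ already omits it. The index $j$ records the scale of the upward fluctuations of $D_i$. The first set that uses enough samples to capture such a fluctuation lasts long enough to offset any shortfall in the earlier sets. If the fluctuations are too rare to be captured reliably, then sampling multiplies their expected contribution by more than $H_i$.

**Proof of Proposition 5.** Write $Z=Z_k^{\rm nest}$. Every realization of the schedule, stocked optimally, earns at most $Z$.

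First consider $t\le\Delta$, and condition on $t_1=t$. By Lemma 6, the expected profit from $C_t$ is at least $(1-3/\kappa_t)\,\pi(C_t)$. This implies $\pi(C_t)\le2Z$, so the same expected profit is at least $\pi(C_t)-6Z/\kappa_t$.

Next consider $t$ in a block $r\ge2$, and condition on $t_r=t$. For each $i\in C_t$, the condition on $t_1,\ldots,t_{r-1}$ in Lemma 6 fails with probability at most $2/\Delta$. Moreover, $\mathbb E\{3/\kappa_{t_1}\}\le(3/\Delta)\sum_{l\ge1}1/\kappa_l\le1/\Delta$. The expected profit from $C_t$ is therefore at least $(1-3/\Delta)\,\pi(C_t)$.

Each class is drawn with probability $1/\Delta$, no product earns a negative profit, and $\sum_{t\ge1}6/\kappa_t\le1$. Adding over the classes gives

$$Z\ge\frac1\Delta\Big[\Big(1-\frac3\Delta\Big)\pi(C)-Z\Big].$$

Since $\Delta\ge6$, it follows that $\pi(C)\le\frac{\Delta(\Delta+1)}{\Delta-3}Z\le(\Delta+8)Z$. □

Every fragile product has $L_i<\mu_i\le\lambda$. Applying Proposition 5 with $\Lambda=\lambda$ and adding (5) proves the upper bound in Theorem 2.

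## 5 Products with the Thinnest Margins

To replace $\lambda$ by $n$, we must control the products for which $L_i$ is much larger than $n$. This is where preference lists enter. Among these products, only substitution from a first choice to a second choice matters, and one set can exploit a constant fraction of that substitution.

**Proposition 7** *Under a random utility model, the set $F$ of fragile products with $L_i>64n^6$ satisfies $\pi(F)\le9Z_1$.*

**Proof.** Let $M_i=d_i(\{i\})$. If $g_i(M_i)\ge ns_i$, then offering product $i$ alone shows that $(p_i-c_i)s_i\le Z_1/n$. Such products contribute at most $Z_1$ to $\pi(F)$. Let $R$ consist of the other products in $F$. It remains to show that $\pi(R)\le8Z_1$. If $|R|\le1$, this follows from $\mu_i\le M_i$, so assume that $|R|\ge2$.

For $i\in R$, Lemmas 3(b) and 4 give

$$s_i>\frac1{2n},\qquad M_i-\mu_i\le M_i-L_i\le H_i\,g_i(M_i)\le nH_i,\qquad \eta_iH_i\le\frac1{8n^3}. \tag{8}$$

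In particular, $\sum_{i\in R}\eta_i\le1/2$, so $\mathbb P\{R\subseteq\mathsf S\}\ge1/2$.

Restrict each customer's list to the products in $R$. Then $b_i=M_i-d_i(R)$ is the arrival rate of customers whose restricted list contains $i$ in a position other than the first. We always have $D_i\le M_i$, and we have $D_i\le M_i-b_i$ when $R\subseteq\mathsf S$. Hence $\mu_i\le M_i-b_i/2$, and (8) gives $b_i\le2nH_i$. Therefore,

$$\sum_{j\in R}\eta_jb_j\le\frac1{4n}\le\frac{s_i}2\qquad\text{for all }i\in R. \tag{9}$$

Let $a_{ji}$ be the arrival rate of customers whose restricted list has $j$ first and $i$ second, with $a_{ii}=0$. A customer chooses $i\in R$ from $S$ only if every product ahead of $i$ on her restricted list is absent from $S$. If $i$ is third or lower, then her second product $j$ is absent, and she is counted in $b_j$. Thus, for every $S$,

$$d_i(S)\le d_i(R)+\sum_{j\in R\setminus S}(a_{ji}+b_j).$$

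Let $j(i)$ maximize $a_{ji}$ over $j\in R\setminus\{i\}$. Taking expectations at $S=\mathsf S$ and using (9), we obtain

$$\mu_i\le d_i(R)+a_{j(i),i}+\frac{s_i}2=d_i(R\setminus\{j(i)\})+\frac{s_i}2.$$

Now offer a uniformly random subset $Q$ of $R$ for the whole horizon. With probability $1/4$, it contains $i$ but not $j(i)$. In that case, $d_i(Q)\ge\mu_i-s_i/2$ by substitutability, and $g_i(d_i(Q))\ge s_i/2$ by Lemma 3(a). Hence $Z_1\ge\pi(R)/8$. □

Combining (5), Proposition 7 and Proposition 5 with $\Lambda=64n^6$ gives

$$Z^*\le309\,Z_1+\Big(\frac{\log^*(64n^6)}k+14\Big)Z_k^{\rm nest}.$$

Since $\log^*(64n^6)\le\log^*n+4$, the upper bound in Theorem 1 follows.

## 6 Lower Bound

We now arrange products in layers. An unrestricted schedule earns almost one unit of profit from each layer, but each offer set can serve only one layer.

**Proposition 8** *For every $m\ge3$, there is an instance with a random utility model such that $Z^*\ge m-1$ and $Z_k\le k+1/m$ for all $k$. Its number of products is at most its arrival rate $\lambda$, and $\log^*\lambda\le m+4$.*

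**Proof.** Define

$$f_1=4,\qquad \ell_j=4^{f_j},\qquad f_{j+1}=\ell_j^2,\qquad n_m=1,\qquad n_j=m^2\sum_{l=j+1}^m n_lf_l\quad(j<m).$$

For $j=1,\ldots,m$, layer $j$ consists of $n_j$ products, each with $p_i-c_i=1/n_j$ and $L_i=\ell_j$. Each product $i$ in layer $j$ has two streams of customers of its own. Its *loyal* customers arrive at rate $\ell_j$ and list only $i$. Its *flexible* customers arrive at rate $f_j$ and list all products of layers $1,\ldots,j-1$ in some fixed order, followed by $i$.

To bound $Z^*$, let $U_j$ be the union of layers $j,\ldots,m$. Offer $U_j$ for a duration $\tau_j=1/(2\ell_{j-1})$ for $j\ge2$, and offer $U_1$ for the remaining time $\tau_1\ge1/2$. A product in layer $j$ is withheld for at most $1/\ell_j$ time units. It receives its flexible customers while $U_j$ is offered. Its mean demand is therefore at least $\ell_j-1+\tau_jf_j\ge\ell_j+j$, since $\tau_1f_1\ge2$ and $\tau_jf_j=\ell_{j-1}/2$ for $j\ge2$. By Lemma 3(a),

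$$Z^*\ge\sum_{j=1}^m(1-e^{-j})\ge m-1.$$

Now take any schedule with at most $k$ sets. Call a layer *active* if it is the lowest layer represented in one of these sets. At most $k$ layers are active. From its own two streams, a product in layer $j$ receives a mean demand of at most $\ell_j$ if the layer is inactive, and at most $\ell_j+f_j$ if it is active. Since $f_j\le\ln(1+\ell_j)$, Lemma 3(a) shows that this demand earns nothing in an inactive layer and at most one in total in an active layer.

All other demand for layer $j$ comes from flexible customers of higher layers, whose total rate is at most $n_j/m^2$. By the Lipschitz property, this demand adds at most $1/m^2$ to the profit of the layer. Adding over the layers gives $Z_k\le k+1/m$. The size of the instance is checked in Appendix A.3. □

The lower bound in Theorem 1 is trivial if $\log^*n\le7$. Otherwise, take $m=\log^*n-5$. The instance above has fewer than $n$ products, and we pad it with products that no customer lists. It satisfies

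$$\frac{Z^*}{Z_k}\ge\frac{m-1}{k+1/m}>\frac{m-2}k=\frac{\log^*n-7}k.$$

For Theorem 2, take $m=\log^*\lambda-5$ and pad with customers whose lists are empty. This completes the proofs of both theorems.

The lower bounds also hold for finite mixtures of multinomial logit models. Every preference list is a limit of multinomial logit models with widely separated preference weights. The values $Z^*$ and $Z_k$ are continuous in the choice probabilities, so the strict inequality above survives the approximation.

A variant shows why Theorem 1 needs more than substitutability. Use one product in each layer, with $p_j-c_j=1$ and $L_j=\ell_j$. For $j\in S$, let $d_j(S)=\ell_j+f_j$ if $j=\min S$, and $d_j(S)=\ell_j$ otherwise. This model is substitutable, and the same argument gives $Z^*\ge n-1$ and $Z_k\le k$. Under a random utility model, flexible customers have to buy something from a lower layer whenever one is offered. Diluting their effect is what makes the layers so large.

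## 7 Guarantees Above One Half

By Theorem 1, for each fixed $\alpha\in(0,1/327)$, the number of sets needed to guarantee $\alpha Z^*$ under all random utility models is $\Theta(\log^*n)$. The next theorem shows that, for $\alpha\in(1/2,1]$, this number lies between $(2\alpha-1)n$ and $n$.

**Theorem 9** *Under any choice model, $Z_n=Z^*$. For every $n$ and $\epsilon>0$, there is an instance with $n$ products and a random utility model, in which every list has at most two products, such that $Z^*>0$ and*

$$Z_k\le\Big(\frac12+\frac k{2n}+\epsilon\Big)Z^*\qquad\text{for all }k=1,\ldots,n.$$

**Proof.** The attainable vectors of mean demands form the convex hull of the points $(d_1(S),\ldots,d_n(S))$. Profit is nondecreasing in each coordinate, so some optimal vector lies in a face of dimension at most $n-1$. Carathéodory's theorem then gives $Z_n=Z^*$.

For the second statement, let $\sigma$ be large, and define $L_0=n\sigma$ and $L_j=e^{L_{j-1}}$. Product $j\in N$ has $p_j-c_j=1$ and relative margin $e^{-L_j}$. For $1\le j<n$, the list $(j,j+1)$ arrives at rate $L_j$. In addition, the list $(1)$ arrives at rate $L_0$ and the list $(n)$ arrives at rate $L_n$.

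Offer $N\setminus\{j\}$ for $(n-j)\sigma/L_j$ time units for each $j<n$, and offer $N$ otherwise. This schedule is feasible for large $\sigma$. Product $j$ loses $(n-j)\sigma$ units of mean demand and gains $(n-j+1)\sigma$, so its mean demand is $L_j+\sigma$. Hence $Z^*\ge n(1-e^{-\sigma})$.

Now take a schedule with at most $k\le n$ sets. Let $\eta_j$ be the time for which it withholds product $j$, and put $\eta_0=1$. The mean demand of product $j$ is at most

$$L_j-L_j\eta_j+L_{j-1}\eta_{j-1}.$$

Since $L_{j-1}\le\ln(1+L_j)$, each product earns at most one. Call a product *good* if it earns more than $1/\sigma$. By Lemma 3(a), a good product $j$ satisfies $L_{j-1}\eta_{j-1}-L_j\eta_j>1/\sigma$. If $j$ and $j+1$ are both good, then $1/(\sigma L_j)<\eta_j<L_{j-1}/L_j$. As $\eta_j$ is a sum of at most $n$ durations, some duration then lies in

$$I_j=\Big[\frac1{n\sigma L_j},\ \frac{L_{j-1}}{L_j}\Big].$$

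For large $\sigma$, these intervals are disjoint and lie below $1/n$. Some duration is at least $1/n$, so at most $k-1$ adjacent pairs consist of two good products. If $b$ products are not good, then there are at least $n-1-2b$ such pairs. Thus $b\ge(n-k)/2$, and $Z_k\le(n+k)/2+n/\sigma$. The result follows by taking $\sigma$ large. □

## 8 Conclusion and Discussion

Under the deterministic and normal approximations, there is never a reason to change the offered set. With exact Poisson demand and a random utility model, a limit of $k$ sets costs a worst-case factor of $(\log^*n)/k+O(1)$. This factor is unbounded for fixed $k$, but it grows very slowly, and nested sets attain it. Large ratios require margins far thinner than those seen in retail. The lower bounds therefore show which guarantees are impossible without an assumption on margins or on the choice model.

Several questions remain. We have not determined the number of sets needed for fractions between $1/327$ and $1/2$, or the best constant for nested schedules. Our lower bound uses many customer segments, so it would be useful to know how the ratio depends on the number of segments in a mixture of multinomial logit models. Finally, our proofs use the monotonicity of the profit in mean demand, which can fail when shortages carry an additional penalty.

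## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 3

Let $F_j(\mu)=\mathbb P\{\mathsf{Pois}(\mu)\le j\}$. The objective in (3) is concave and piecewise linear in $x$, with slope $1-e^LF_j(\mu)$ on $(j,j+1)$. Hence

$$g(\mu)=\sum_{j\ge0}[1-e^LF_j(\mu)]^+.$$

The terms are nonincreasing in $j$, and only finitely many are positive on any bounded interval of $\mu$. We have $F_j'(\mu)=-\mathbb P\{\mathsf{Pois}(\mu)=j\}$. Thus, on an open interval where exactly $x\ge1$ terms are positive, $g'(\mu)=e^LF_{x-1}(\mu)\in(0,1)$. The first term is $[1-e^{L-\mu}]^+$. At $\mu=L+z$, the second term is $[1-e^{-z}(1+L+z)]^+$, which vanishes for $0\le z\le\ln(1+L)$. This proves (a).

For the other parts, we use the affine lower bounds

$$g(\mu)\ge\frac{(1-\theta)\mu-L}{\ln(1/\theta)}\qquad\text{for all }\mu\ge0,\ \theta\in(0,1). \tag{10}$$

To prove (10), we may assume that its right side is nonnegative. Let $a=\ln(1/\theta)$. The inequality $[w]^+\le e^{aw-1}/a$ gives, for all $x\ge0$,

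$$g(\mu)\ge x-\frac1a\exp\big(L+ax-1-(1-\theta)\mu\big).$$

Choosing $x=(1+(1-\theta)\mu-L)/a$ gives (10).

For (b), let $\mu=L+z$ with $z\ge0$. If $z\le1$, then $g(\mu)\ge1-e^{-z}\ge z/2\ge z/H$. If $z\ge1$, take $\theta=1/(3+2L)$. Then $\theta\mu\le\theta(L+1)z\le z/2$, and (10) gives $g(\mu)\ge z/H$.

For (c), let $s=g(\mu)\ge1$, so that $\mu-L\ge s$ by (a). The right side of (10) is affine in $\mu$, so it is also a lower bound on $\mathbb E\{g(D)\}$. If $s\ge e^{-2}\mu$, then $\theta=s/(2\mu)$ gives

$$\mathbb E\{g(D)\}\ge\frac{s/2}{2+\ln2}\ge\frac s6.$$

Otherwise, let $j=\lfloor s\rfloor\ge s/2$. Each term in the series for $g(\mu)$ is less than one, so the term with index $j$ is positive. Therefore $e^{-L}>F_j(\mu)\ge e^{-\mu}(\mu/j)^j$, which gives $\mu-L\ge j\ln(\mu/j)$. Taking $\theta=j/\mu<e^{-2}$, we obtain

$$\mathbb E\{g(D)\}\ge j-\frac j{\ln(\mu/j)}\ge\frac j2\ge\frac s4.\qquad\square$$

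### A.2 Proof of Lemma 6

We drop the subscript $i$. Let $X$ have the distribution of $d(\mathsf S)-\mu/(1-\eta)$ conditional on $i\in\mathsf S$. This random variable has mean zero. Define

$$\omega=\mathbb E\{[X]^+\}=\mathbb E\{[X]^-\},\qquad \rho_h=\mathbb P\{X\ge\kappa_h\,\omega\}\quad(h=0,\ldots,t-1).$$

Let $j$ be the smallest index in $\{0,\ldots,t-1\}$ with $\rho_j\ge\kappa_{j+1}^{-4}$. If there is none, let $j=t-1$. Fix $t_1,\ldots,t_k$ as in the lemma, and let $\delta=1/\kappa_{t_1}$, so that $\delta\ge1/\kappa_t$.

The event $i\in U_r$ has probability at least $1-\kappa_t^5\eta\ge1-\delta$. We condition on it for the rest of the proof. Since $g\ge0$, it suffices to show that the conditional expectation of $g(\hat\mu)$ is at least $(1-2\delta)s$.

Under this conditioning, the variables $X_l=d(\mathsf S^l)-\mu/(1-\eta)$ for $l\le\kappa_t^5$ are independent copies of $X$. For $q\le r$, let $Y_q=\max\{X_l:l\le\kappa_{t_q}^5\}$, so that $X_1\le Y_1\le\cdots\le Y_r$. Substitutability gives $d(U_q)\ge\mu/(1-\eta)+Y_q$.

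We also have $\tau_1+\cdots+\tau_r\ge1-\eta$. This is immediate if $r=k$. If $r<k$, then $t<T$, so $\eta\ge\kappa_{t+1}^{-6}$ and (7) applies. It follows that

$$\hat\mu\ge\mu+V,\qquad\text{where }V=\sum_{q=1}^r\tau_qY_q\ge-[X_1]^-. \tag{11}$$

Let $u$ be the smallest index with $t_u>j$. Since $t_r>j$, we have $u\le r$. If $u\ge2$, then the hypothesis of the lemma gives $t_1\le t_{u-1}\le j-2$, and therefore

$$\tau_u\kappa_j\ge\frac{2^{\kappa_{j-1}}}{2\kappa_{j-1}^6}\ge2\kappa_{j-1}\ge\frac2\delta. \tag{12}$$

Let $\mathcal E$ be the event $[X_1]^-\le\omega/\delta$. By Markov's inequality, it has probability at least $1-\delta$. We claim that

$$\text{if $\mathcal E$ occurs and }Y_u\ge\kappa_j\,\omega,\text{ then }V\ge\tfrac12\tau_uY_u\ge0. \tag{13}$$

For $u=1$, this holds because every $Y_q$ is at least $Y_1\ge0$. For $u\ge2$, we have $V\ge\tau_uY_u-[X_1]^-$, and (12) gives $[X_1]^-\le\omega/\delta\le\tau_uY_u/2$.

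We now distinguish three cases.

*Case 1: $\omega\le s/\kappa_t$.* By (11) and Lemma 3(a), $g(\hat\mu)\ge s-[X_1]^-$. The expectation of the right side is $s-\omega\ge(1-\delta)s$.

*Case 2: $\rho_j\ge\kappa_{j+1}^{-4}$.* Since $t_u\ge j+1$, we have $\kappa_{t_u}^5\rho_j\ge\kappa_{t_u}\ge1/\delta$. Hence $\mathbb P\{Y_u<\kappa_j\omega\}\le e^{-1/\delta}\le\delta$. By (11) and (13), $g(\hat\mu)\ge s$ with probability at least $1-2\delta$.

*Case 3: neither of the above holds.* Then $\omega>s/\kappa_t$, and $\rho_h<\kappa_{h+1}^{-4}$ for all $h=0,\ldots,t-1$. Thus $j=t-1$ and $u=r$. Splitting the range of $X$ at the points $\kappa_h\omega$ gives

$$\mathbb E\{X\,\mathbf 1(0\le X<\kappa_{t-1}\omega)\}\le\sum_{h=0}^{t-2}\kappa_{h+1}\,\omega\,\rho_h\le\omega\sum_{h\ge1}\kappa_h^{-3}\le\frac\omega2.$$

Consequently, $\mathbb E\{X\,\mathbf 1(X\ge\kappa_{t-1}\omega)\}\ge\omega/2$.

Let $J=\kappa_t^4$. Let $W$ be the first of $X_2,\ldots,X_{J+1}$ that is at least $\kappa_{t-1}\omega$, with $W=0$ if there is none. Since $\rho_{t-1}<1/J$,

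$$\mathbb E\{W\}=\sum_{l=0}^{J-1}(1-\rho_{t-1})^l\,\mathbb E\{X\,\mathbf 1(X\ge\kappa_{t-1}\omega)\}\ge J\Big(1-\frac1J\Big)^{J-1}\frac\omega2\ge\frac{J\omega}6.$$

If $W>0$, then $Y_r\ge W\ge\kappa_j\omega$. By (13), we therefore have $[V]^+\ge\tau_rW/2$ on $\mathcal E$. The variable $W$ is independent of $\mathcal E$, and $\mathbb P\{\mathcal E\}\ge1/2$. Also, $\tau_r\ge1/\kappa_t$, by (7) if $r=1$ and by (12) otherwise. Hence

$$\mathbb E\{[V]^+\}\ge\frac{\tau_rJ\omega}{24}\ge\frac{\kappa_t^2\,s}{24}.$$

Finally, $\mu>L$ by Lemma 4. Lemma 3(b), (6) and (11) now give

$$\mathbb E\{g(\hat\mu)\}\ge\frac{\mathbb E\{[V]^+\}}H\ge\frac{\kappa_t\,s}{600}\ge s.\qquad\square$$

### A.3 Size of the Instance in Proposition 8

Let $\nu=\sum_jn_j$ be the number of products. The arrival rate is $\lambda=\sum_jn_j(\ell_j+f_j)$, so $\nu\le\lambda\le2\ell_m\nu$. The recursion for $n_j$ gives $\sum_{l\ge j}n_l\le(1+m^2f_m)\sum_{l>j}n_l$ for $j<m$, and hence $\nu\le(1+m^2f_m)^{m-1}$. Since $f_m\ge m^2$,

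$$\log_2\lambda\le1+2f_m+\sqrt{f_m}\,\log_2(1+f_m^2)\le8f_m.$$

We have $\log^*(8f_1)=\log^*32=4$ and $8f_{j+1}=2^{4f_j+3}\le2^{8f_j}$. By induction, $\log^*(8f_m)\le m+3$, so $\log^*\lambda\le m+4$. □
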